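# Free Energy Universality in Tensor Estimation under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mild conditions, a tensor estimation problem with $n$ parameters and $n^p$ independent observations has the same asymptotic free energy as a Gaussian model. We ask how much of this independence is needed. If only every $k$ of the observations are independent, with $k\ge Cn$, we show that the free energy changes by $O(e^{-c\sqrt{k/n}})$, uniformly over priors, signals and joint laws. The proof bounds the reciprocal of the partition function by weighted squares of low-degree functions. It rests on a degree multiplier that is a contraction for all nearby product measures at once.

For binary hypergraph models with diverging degree, we prove that Gaussian universality holds at all signal-to-noise ratios if and only if $k/n\to\infty$. We also show that independence of order $n$ is necessary at each fixed signal-to-noise ratio, and that the exponent $\sqrt{k/n}$ cannot be improved.

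## I. Introduction

Exact formulas in high-dimensional inference are usually derived for Gaussian noise and then carried to other models by a universality theorem. Zou and Reeves [1] proved such a theorem for the free energy of tensor estimation. It allows an arbitrary prior on $[-1,1]^n$ and a misspecified likelihood, and it assumes that the $n^p$ observations are independent.

The two halves of their proof use independence very differently. One half is a chaining bound over an $n$-dimensional set. Such a bound can be run with moments of order $n$, which involve only about $n$ observations at a time. The other half is a Lindeberg replacement, which conditions each observation on all the others. We ask which half reflects the true requirement: *for which $k$ does universality hold when the observations are only $k$-wise independent?*

A $k$-wise independent law can be very far from a product. For binary data it can have entropy $O(k\log n)$, so that most observations are essentially determined by the rest and replacement is unavailable. We show that the scale suggested by chaining is nevertheless the right one, for every order $p$.

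### A. Overview of Contributions

Theorem 1 compares $k$-wise independent data with independent data. Their free energies differ by $O(e^{-c\sqrt{k/n}})$, and a corresponding bound holds for the law of a posterior sample. No structure is assumed on the prior or on the higher-order dependence.

The main tool is Theorem 2, a dimension-free inequality for Gibbs measures. On an event that chaining controls, limited independence can inflate each expected Gibbs weight only by a small exponential factor.

Theorem 3 applies these results to the hypergraph model of [1] and identifies $k/n\to\infty$ as the exact condition for universality at all signal-to-noise ratios. Theorem 4 gives the lower bounds.

### B. Related work

Universality under independent noise is known for spin glasses [3], [4], matrix and network models [5], [6], and tensor models [1]. The sequel [2] to [1] treats general likelihood processes and posterior observables, again with independent summands. Both papers name dependent observations as a further direction. Earlier results for dependent disorder use additional structure, such as exchangeability or control of conditional moments [7], or unitary invariance [8].

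Limited independence has been studied for DNF formulas [9], [10], halfspaces [11], functions of several halfspaces [12], and random graphs [13]. The bounds in [12] are polynomial in the number of halfspaces or in the dimension they span. A log-partition function is a soft maximum of exponentially many additive functions, spanning a space of dimension of order $n^p$, so bounds of this form give nothing here. We know of no earlier universality theorem for these free energies under $k$-wise independence alone.

Several ideas below are borrowed. Splitting a function into one piece per term and approximating the pieces in $L^2$ follows Bazzi and Razborov [9], [10]. Estimating an operator in exponentially weighted norms is in the spirit of Combes and Thomas [14]. The lower bounds use small sample spaces from linear constraints [15], the binomial moment problem [16], moment correction by duality and hypercontractivity [17], and a standard low-degree likelihood calculation [18].

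## II. Problem Formulation

### A. Tensor Estimation with Limited Independence

Fix $p\ge2$. Put $\Theta_n=[-1,1]^n$, $s_n=n^{p-1}$, $N=n^p$, and
$$\eta_\alpha(\theta)=s_n^{-1/2}\theta_{\alpha_1}\cdots\theta_{\alpha_p},\qquad \alpha\in[n]^p .$$

**Data Distribution:** Given $\theta\in\Theta_n$, the observation $X_\alpha$ has a law $\mu_\alpha$ determined by $\eta_\alpha(\theta)$. Let $\mu=\mu_\theta$ be the product of these laws. Let $\mathcal Q_k(\mu)$ be the set of probability measures that agree with $\mu$ on every set of at most $k$ coordinates. The data are drawn from an arbitrary $Q\in\mathcal Q_k(\mu)$.

**Statistical Model:** The statistician ignores the dependence and uses a prior $\pi_n$ on $\Theta_n$ with the log-likelihood
$$L_n(\sigma,x)=\sum_\alpha f_n(\eta_\alpha(\sigma),x_\alpha),\qquad f_n(0,\cdot)=0 .$$
The free energy is
$$F_n(Q)=\frac1n\,\mathbb E_Q\log\int e^{L_n(\sigma,X)}\pi_n(d\sigma).$$
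Thus $F_n(\mu_\theta)$ is the quantity studied in [1]. We write $\bar\pi_Q$ for the law of one sample from the posterior when $X\sim Q$.

### B. Binary Hypergraph Model and Gaussian Comparison

Let $q=d_n/s_n$, $D_n=\min(d_n,s_n-d_n)$ and $S(x)=(x-q)/\sqrt{q(1-q)}$. Fix $\lambda,\lambda_*>0$. In the hypergraph model, $\mu_\alpha$ has density $1+\sqrt{\lambda_*}\,\eta_\alpha(\theta)S(x)$ with respect to $\mathrm{Bernoulli}(q)$, and
$$f_n(t,x)=\log\big(1+\sqrt\lambda\,tS(x)\big).$$
We assume $D_n\to\infty$ and take $n$ large enough that $D_n\ge4\max(\lambda,\lambda_*)$.

**Comparison Model:** Let $F_n^G(\theta)$ be the free energy for the same prior, independent observations $Y_\alpha\sim\mathsf N(\sqrt{\lambda_*}\,\eta_\alpha(\theta),1)$, and log-likelihood terms $\sqrt\lambda\,ty-\lambda t^2/2$. By [1, Theorem 3],
$$\sup_{\theta\in\Theta_n}|F_n(\mu_\theta)-F_n^G(\theta)|\lesssim D_n^{-1/2}.\tag{1}$$
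This holds for every sequence of priors, and hence uniformly in the prior.

## III. Main Results

We begin with the general comparison. Put $\tilde f_\alpha(t,x)=f_n(t,x)-\mathbb E_\mu f_n(t,X_\alpha)$.

**Assumption 1.** The maps $t\mapsto\mathbb E_\mu f_n(t,X_\alpha)$ are finite and continuous on $|t|\le s_n^{-1/2}$. There are $A\ge1$ and finite functions $G_\alpha\ge0$ such that, for $t,t'$ in this range,
$$|\tilde f_\alpha(t,x)-\tilde f_\alpha(t',x)|\le\sqrt{s_n}\,|t-t'|\,G_\alpha(x),\qquad \mathbb E_\mu\big[G_\alpha^2e^{8G_\alpha}\big]\le \frac A{s_n}.$$

**Theorem 1.** *Under Assumption 1 there are $c,C>0$, depending only on $(A,p)$, with the following property. Let $k\ge Cn$ and $\varepsilon=e^{-c\sqrt{k/n}}$. For every prior, every $Q\in\mathcal Q_k(\mu)$ and every Borel set $B\subseteq\Theta_n$,*
$$|F_n(Q)-F_n(\mu)|\le C\varepsilon,\qquad \bar\pi_Q(B)\le e^{Cn\varepsilon}\,\bar\pi_\mu(B)+e^{-ck}.$$

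When $k/n\to\infty$, every set that is exponentially unlikely for a posterior sample therefore remains so. When $k$ exceeds a large multiple of $n\log^2n$, the total variation distance between $\bar\pi_Q$ and $\bar\pi_\mu$ tends to zero.

The theorem also covers spin glasses. Take $f_n(t,x)=\beta tx$, standard Gaussian $\mu_\alpha$, and the uniform prior on $\{\pm1\}^n$. Then the Parisi formula for the Sherrington–Kirkpatrick and pure $p$-spin models [19] remains valid, for every $\beta$, when the couplings are $k$-wise independent with $k/n\to\infty$.

### A. Controlling Gibbs Weights via a Degree Multiplier

The inequality behind Theorem 1 does not involve tensors. Let $\mu$ be a product of finitely many probability measures, and let $(T,\pi)$ be a probability space. Set
$$H_t(x)=\sum_\alpha h_{t,\alpha}(x_\alpha),\qquad Z(x)=\int e^{H_t(x)}\pi(dt),$$
where $h_{t,\alpha}(x_\alpha)$ is jointly measurable in $(t,x_\alpha)$.

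**Assumption 2.** There is $V\ge1$ such that, for all $t$ and $\alpha$,
$$\mathbb E_\mu h_{t,\alpha}=0,\qquad v_{t,\alpha}:=\mathbb E_\mu\big[h_{t,\alpha}^2e^{8|h_{t,\alpha}|}\big]\le1,\qquad\sum_\alpha v_{t,\alpha}\le V .$$

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Under Assumption 2, let $k\ge C_0V$, $Q\in\mathcal Q_k(\mu)$ and $\delta=C_0Ve^{-c_0\sqrt{k/V}}$. Let $\Omega$ be an event on which $|H_t|\le k/40$ for all $t$. Then, for every $t_0\in T$ and $r\in(-1,1)$,*
$$\mathbb E_Q\big[\mathbf 1_\Omega\, e^{H_{t_0}}/Z\big]\le e^{\delta}\,\mathbb E_\mu\big[e^{H_{t_0}}/Z\big],\tag{2}$$
$$\mathbb E_Q\big[\mathbf 1_\Omega\, Z^r\big]\le e^{\delta}\,\mathbb E_\mu\big[Z^r\big].\tag{3}$$

The number of observations does not appear. The size of $T$ matters only through $Q(\Omega^c)$, which we bound by chaining.

### B. Application to the Binary Hypergraph Model

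Define
$$\mathcal E_n(k)=\sup|F_n(Q)-F_n(\mu_\theta)|,\qquad \mathcal E_n^G(k)=\sup|F_n(Q)-F_n^G(\theta)|,$$
where the suprema run over all priors, all $\theta\in\Theta_n$ and all $Q\in\mathcal Q_k(\mu_\theta)$. Constants in this subsection may depend on $(p,\lambda,\lambda_*)$.

**Theorem 3.** *For $k\ge Cn$,*
$$\mathcal E_n(k)\lesssim e^{-c\sqrt{k/n}},\qquad \mathcal E^G_n(k)\lesssim D_n^{-1/2}+e^{-c\sqrt{k/n}}.$$
*Moreover, $\mathcal E_n^G(k_n)\to0$ for every $(\lambda,\lambda_*)$ if and only if $k_n/n\to\infty$.*

The condition depends on neither $p$ nor the degree. The full rate (1) is already attained with $k=O(n\log^2D_n)$.

**Theorem 4.**

*(a) For every $\kappa>0$ there is $\lambda>0$, and for every $\lambda>0$ there is $\kappa>0$, such that $\liminf_n\mathcal E_n(\lfloor\kappa n\rfloor)>0$ for all $\lambda_*$.*

*(b) Let $p\ge4$, $d_n=s_n/2$, and let $\pi_n$ be uniform on $\{\pm1\}^n$. For every $(\lambda,\lambda_*)$ there is $\kappa>0$ such that, for all large $n$ and every $\theta$, some $Q\in\mathcal Q_{\lfloor\kappa n\rfloor}(\mu_\theta)$ has $F_n(Q)\ge F_n(\mu_\theta)+1$.*

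*(c) For $1\le k\le nD_n/128$, we have $\mathcal E_n(k)\ge n^{-C}e^{-C\sqrt{k/n}}$.*

Part (b) shows that failure does not require a specially designed prior. Part (c) and Theorem 3 give, for large $n$,
$$\log\frac1{\mathcal E_n(k)}\asymp\sqrt{k/n}\qquad\text{whenever } n\log^2n\le k\le nD_n/128 .$$

## IV. Proof of Main Results

A function has *degree at most $k$* if it is a finite sum of $\mu$-integrable functions, each depending on at most $k$ coordinates. It then has the same mean under every $Q\in\mathcal Q_k(\mu)$. We repeatedly use the bound
$$\mathbb Ee^Y\le1+\tfrac12\mathbb E\big[Y^2e^{|Y|}\big]\qquad\text{when }\mathbb EY=0.\tag{4}$$
The constants $c,C$ may change from line to line.

### A. Proof of Theorem 1

We deduce the result from Theorem 2. Take $C\ge A$. If $s_n<A$, then $N<k$ and $Q=\mu$, so assume $s_n\ge A$.

Let $T=\Theta_n$ and $h_{\sigma,\alpha}=\tilde f_\alpha(\eta_\alpha(\sigma),\cdot)$. Let $\pi$ be the probability measure proportional to $e^{\mathbb E_\mu L_n(\sigma,X)}\pi_n(d\sigma)$. Since $|h_{\sigma,\alpha}|\le G_\alpha$, Assumption 2 holds with $V=An$. The posterior is $Z^{-1}e^{H_\sigma}\pi(d\sigma)$. With $\Phi=\log Z$,
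$$n\big(F_n(Q)-F_n(\mu)\big)=\mathbb E_Q\Phi-\mathbb E_\mu\Phi .$$

*1) Bound $Q(\Omega^c)$ via chaining.* For $\sigma\neq\sigma'$, let
$$Y=\frac{H_\sigma-H_{\sigma'}}{p\|\sigma-\sigma'\|_\infty}.$$
This is a sum of centered terms bounded in absolute value by $G_\alpha$, so (4) gives $\mathbb E_\mu\cosh Y\le e^{An/2}$. For even $m\in[2n,k]$,
$$\mathbb E_QY^m=\mathbb E_\mu Y^m\le m!\,e^{An/2},\qquad\text{so}\qquad\|Y\|_{L^m(Q)}\le me^{A/4}.$$

Let $\Gamma_{-1}=\{0\}$ and $\Gamma_l=2^{-l}\mathbb Z^n\cap\Theta_n$ for $l\ge0$. Then $|\Gamma_l|\le2^{(l+2)n}$, and each point of $\Gamma_l$ is within $\ell_\infty$ distance $2^{-l}$ of $\Gamma_{l-1}$. The map $\sigma\mapsto H_\sigma$ is continuous and $H_0=0$. Hence $H^*=\sup_\sigma|H_\sigma|$ satisfies
$$\|H^*\|_{L^m(Q)}\le\sum_{l\ge0}|\Gamma_l|^{1/m}\,2^{-l}\,p\,me^{A/4}\le C_1m,\tag{5}$$
where $C_1\ge1$ depends only on $(A,p)$. This holds in particular for $Q=\mu$.

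Let $m$ be the largest even integer not exceeding $k/(40eC_1)$. Then $m\ge2n$ if $C$ is large. For $\Omega=\{H^*\le k/40\}$, Markov's inequality gives $Q(\Omega^c)\le e^{-m}\le e^{-ck}$. Integrating (2) over $t_0\in B$ with respect to $\pi$ now proves the bound on $\bar\pi_Q(B)$.

Since $|\Phi|\le H^*$, the Cauchy–Schwarz inequality also gives
$$\mathbb E_Q\big[\mathbf 1_{\Omega^c}|\Phi-\mathbb E_\mu\Phi|\big]\le2C_1me^{-m/2}\le Ce^{-ck}.\tag{6}$$

*2) Compare the free energies on $\Omega$.* Changing $x_\alpha$ to $x'_\alpha$ changes $\Phi$ by at most $G_\alpha(x_\alpha)+G_\alpha(x_\alpha')$. The Doob martingale increments of $\Phi$ under $\mu$ are therefore bounded in absolute value by $G_\alpha+\mathbb E_\mu G_\alpha$.

The function $\varphi(y)=y^2e^y$ is convex and increasing on $[0,\infty)$, so
$$\mathbb E_\mu\varphi(G_\alpha+\mathbb E_\mu G_\alpha)\le\mathbb E_\mu\varphi(2G_\alpha)\le4A/s_n .$$
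Applying (4) conditionally to each increment yields
$$\mathbb E_\mu e^{r(\Phi-\mathbb E_\mu\Phi)}\le e^{2Anr^2},\qquad|r|\le1 .$$

Now use (3) with exponents $\pm r$, and Jensen's inequality under $Q(\cdot\mid\Omega)$. For $0<r<1$,
$$\big|\mathbb E_Q[\Phi\mid\Omega]-\mathbb E_\mu\Phi\big|\le\frac{\delta-\log Q(\Omega)}r+2Anr .$$
If the constant $c$ in $\varepsilon$ is small enough, then $\delta-\log Q(\Omega)\le\delta+2e^{-m}\le Cn\varepsilon^2$. Taking $r=\varepsilon$ and adding (6) completes the proof. ∎

### B. Proof of Theorem 2

All constants in this subsection are absolute. Let $E_\alpha$ integrate the coordinate $x_\alpha$ against $\mu_\alpha$. The Efron–Stein projections of $\mu$ are
$$\Pi_\ell=\sum_{|I|=\ell}\ \prod_{\alpha\in I}(\mathrm{Id}-E_\alpha)\prod_{\alpha\notin I}E_\alpha .$$
They are idempotent, annihilate one another, and sum to the identity. We need to control them in $L^2$ of a *different* product measure, where they are no longer orthogonal.

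**Lemma 5.** *Let $\nu$ be a product probability measure equivalent to $\mu$. Put $\chi_\alpha=\mathbb E_{\nu_\alpha}(d\mu_\alpha/d\nu_\alpha-1)^2$, and suppose that $\sum_\alpha\chi_\alpha\le K$, where $K>0$. Set $\tau=1/(4K)$ and*
$$\psi(\ell)=\sum_{i=0}^\ell\binom\ell i\frac{\tau^i}{i!}.$$
*Then, in the operator norm of $L^2(\nu)$, for all $\ell\ge0$ and $u\ge0$,*
$$\|\Pi_\ell\|\le2^\ell e^{3K/2},\qquad\Big\|\sum_{\ell}e^{-u\psi(\ell)}\Pi_\ell\Big\|\le1 .$$

*Proof.* Let $E'_\alpha$ integrate $x_\alpha$ against $\nu_\alpha$. Put $M_\alpha=\mathrm{Id}-E'_\alpha$ and $R_\alpha=E_\alpha-E'_\alpha$. Then $M_\alpha$ is an orthogonal projection, $R_\alpha=R_\alpha M_\alpha$, and $\|R_\alpha\|\le\sqrt{\chi_\alpha}$. The function $R_\alpha g$ does not depend on $x_\alpha$. Operators with different indices commute, and we write $M_I$ and $R_I$ for products over $\alpha\in I$.

For complex $z$, the operator $\sum_\ell z^\ell\Pi_\ell$ is the tensor product of the operators
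$$E_\alpha+z(\mathrm{Id}-E_\alpha)=E'_\alpha+(1-z)R_\alpha+zM_\alpha .$$
Let $|z|=1/2$, and let $g$ be a function of $x_\alpha$ with $a=|E'_\alpha g|$ and $y=\|M_\alpha g\|$. Its image has squared norm at most
$$\big(a+\tfrac32\sqrt{\chi_\alpha}\,y\big)^2+\tfrac14y^2\le(1+3\chi_\alpha)\big(a^2+\tfrac34y^2\big)+\tfrac14y^2\le(1+3\chi_\alpha)\|g\|^2 .$$
The tensor product thus has norm at most $e^{3K/2}$. Cauchy's coefficient formula gives the first bound.

For the second bound, consider the bounded operator
$$\Psi=\sum_\ell\psi(\ell)\Pi_\ell=\sum_I\frac{\tau^{|I|}}{|I|!}\prod_{\alpha\in I}(\mathrm{Id}-E_\alpha).$$
Since $\mathrm{Id}-E_\alpha=M_\alpha-R_\alpha$, every real $g\in L^2(\nu)$ satisfies
$$\langle g,\Psi g\rangle=\sum_I\frac{\tau^{|I|}}{|I|!}\sum_{J\subseteq I}(-1)^{|J|}\big\langle M_{I\setminus J}\,g,\;R_JM_Ig\big\rangle .$$

Define $y_m\ge0$ by $y_m^2=\frac{\tau^m}{m!}\sum_{|I|=m}\|M_Ig\|^2$. The terms with $J=\emptyset$ sum to $\sum_my_m^2$. Note that $\sum_{|J|=i}\prod_{\alpha\in J}\chi_\alpha\le K^i/i!$. By Cauchy–Schwarz, the terms with $|I|=m$ and $|J|=i\ge1$ have total absolute value at most
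$$\frac{\tau^m}{m!}\Big(\frac{K^i}{i!}\sum_{|I'|=m-i}\|M_{I'}g\|^2\Big)^{1/2}\Big(\binom mi\sum_{|I|=m}\|M_Ig\|^2\Big)^{1/2}=\frac{(\tau K)^{i/2}}{i!}\,y_{m-i}\,y_m .$$
We have $\sum_{m\ge i}y_{m-i}y_m\le\sum_my_m^2$ and $\tau K=1/4$. Therefore
$$\langle g,\Psi g\rangle\ge(2-e^{1/2})\sum_my_m^2\ge0 .$$
It follows that $\|e^{-u\Psi}g\|^2$ is nonincreasing in $u$, which is the second bound. ∎

Fix $t_0\in T$ and put
$$U_t=H_t-H_{t_0},\qquad W=\int e^{U_t}\pi(dt),\qquad\rho_t=\frac{e^{U_t}}W=\frac{e^{H_t}}Z .$$
Inequality (2) states that $\mathbb E_Q[\mathbf 1_\Omega/W]\le e^\delta\,\mathbb E_\mu[1/W]$.

*1) Weighted norms.* For $|b|\le2$, write $\|g\|_{t,b}^2=\mathbb E_\mu[g^2e^{bU_t}]$. Up to a scalar, this is the norm of $L^2(\nu)$ for the product measure $\nu\propto e^{bU_t}\mu$. By convexity and (4),
$$1+\chi_\alpha=\mathbb E_\mu e^{b(h_{t,\alpha}-h_{t_0,\alpha})}\;\mathbb E_\mu e^{-b(h_{t,\alpha}-h_{t_0,\alpha})}\le\big(1+4v_{t,\alpha}+4v_{t_0,\alpha}\big)^2 .$$
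Thus $\chi_\alpha\le40(v_{t,\alpha}+v_{t_0,\alpha})$. Lemma 5 applies to all of these norms with $K=80V$, and hence with one function $\psi$.

Convexity and (4) also give $\mathbb E_\mu\exp(\sum_ib_iH_{t_i})\le e^{32V}$ whenever $\sum_i|b_i|\le8$. By Jensen's inequality, $\rho_t^m\le\int e^{m(H_t-H_{t'})}\pi(dt')$ for $m>0$. Consequently
$$\|\rho_t\|_{t,b}^2\le e^{32V},\qquad\mathbb E_\mu\rho_t^4\le e^{32V},\qquad\mathbb E_\mu[1/W]\ge\frac1{\mathbb E_\mu W}\ge e^{-32V}.\tag{7}$$

*2) A low-degree partition of unity.* Let
$$j=\lfloor k/10\rfloor,\qquad u=\frac{2j}{\psi(j)-1},\qquad w_\ell=e^{-u(\psi(\ell)-1)},\qquad P_t=\sum_{\ell\le j}w_\ell\,\Pi_\ell\,\rho_t .$$
We have $w_0=1$ and $w_\ell\le1$. The ratio $(\psi(\ell)-1)/\ell$ is nondecreasing, so $w_\ell\le e^{-2\ell}$ for $\ell\ge j$.

If $C_0$ is large, then $i=\lfloor\sqrt{\tau j}/2\rfloor$ lies in $[1,j]$, and $\psi(j)-1\ge(\tau j/i^2)^i\ge4^i$. Hence
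$$u\le8j\,2^{-\sqrt{\tau j}}\le CVe^{-c\sqrt{k/V}}.\tag{8}$$

By Lemma 5, the untruncated operator $\sum_\ell w_\ell\Pi_\ell$ has norm at most $e^u$ in each weighted space. Its part with $\ell>j$ has norm at most $e^{CV}\sum_{\ell>j}2^\ell e^{-2\ell}\le e^{CV-j}$. Using also (7), we obtain
$$\|P_t\|_{t,-1}\le\big(e^u+e^{CV-j}\big)\|\rho_t\|_{t,-1},\qquad\|P_t\|_{t,b}\le2^{j}e^{CV}.\tag{9}$$

The function $P_t$ is a linear combination of the conditional expectations $\mathbb E_\mu[\rho_t\mid x_I]$ with $|I|\le j$. The coefficients do not depend on $t$, and they sum to one because $w_0=1$. By Tonelli's theorem, $\int\mathbb E_\mu[\rho_t\mid x_I]\,\pi(dt)=1$ for $\mu$-almost every $x_I$. The same then holds $Q$-almost surely, since $|I|\le k$. So $\int P_t\,\pi(dt)=1$ holds $Q$-almost surely, and Cauchy–Schwarz gives
$$\frac{\mathbf 1_\Omega}W\le\int\mathbf 1_\Omega\,P_t^2\,e^{-U_t}\,\pi(dt).\tag{10}$$

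*3) Transfer from $Q$ to $\mu$.* Let $\mathsf e(y)=\sum_{i\le8j}y^i/i!$. This Taylor polynomial has even degree, so it is positive on $\mathbb R$. It also satisfies $|e^y-\mathsf e(y)|\le2^{-8j}e^{2|y|}$. On $\Omega$ we have $|U_t|\le k/20\le j$. Therefore, everywhere,
$$\mathbf 1_\Omega e^{-U_t}\le\mathsf e(-U_t)+2^{-8j}e^{2j}\le e^{-U_t}+2^{-8j}\big(e^{2j}+e^{2U_t}+e^{-2U_t}\big).$$

The middle expression multiplied by $P_t^2$ has degree at most $10j\le k$. Its terms are integrable because $\rho_t\in L^4(\mu)$ and each $h_{t,\alpha}$ has all moments. Its mean is thus the same under $Q$ and $\mu$. By (9) and the inequality $4e^2/2^8<e^{-2}$,
$$\mathbb E_Q\big[\mathbf 1_\Omega P_t^2e^{-U_t}\big]\le\big(e^u+e^{CV-j}\big)^2\|\rho_t\|_{t,-1}^2+e^{CV-2j}.$$

Now integrate over $t$, using (10) and the identity
$$\int\|\rho_t\|^2_{t,-1}\,\pi(dt)=\mathbb E_\mu\Big[W^{-2}\int e^{U_t}\pi(dt)\Big]=\mathbb E_\mu[1/W].$$
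The last bound in (7) turns the additive error into a relative one. For $C_0$ large we get
$$\mathbb E_Q[\mathbf 1_\Omega/W]\le\exp\big(2u+e^{-j/2}\big)\,\mathbb E_\mu[1/W].$$
Together with (8), this proves (2).

*4) Fractional moments.* Adjoin to $T$ a point $\star$ with $H_\star=0$. For $z>0$, give this point mass $z/(1+z)$ and scale $\pi$ by $1/(1+z)$. Apply (2) at $t_0=\star$, and separately integrate it over $t_0\sim\pi$. This gives
$$\mathbb E_Q\frac{\mathbf 1_\Omega}{z+Z}\le e^\delta\,\mathbb E_\mu\frac1{z+Z},\qquad\mathbb E_Q\frac{\mathbf 1_\Omega Z}{z+Z}\le e^\delta\,\mathbb E_\mu\frac Z{z+Z}.$$
For $0<r<1$, a change of variables shows that
$$\int_0^\infty\frac{z^{-r}}{z+Z}\,dz=c_rZ^{-r},\qquad\int_0^\infty\frac{Zz^{r-1}}{z+Z}\,dz=c_rZ^r,$$
with $0<c_r<\infty$. Integrating the two inequalities in $z$ proves (3). ∎

### C. Proof of Theorem 3

We verify Assumption 1. Since $|S|\le\sqrt{s_n/D_n}$, both $|\sqrt\lambda\,tS|$ and $|\sqrt{\lambda_*}\,tS|$ are at most $1/2$ for $|t|\le s_n^{-1/2}$. Because $x$ is binary, $f_n(t,x)$ equals $a(t)S(x)$ plus a function of $t$ alone. Here $a(0)=0$ and
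$$a'(t)=\frac{\sqrt\lambda}{(1+\sqrt\lambda\,tS(0))(1+\sqrt\lambda\,tS(1))}\in\Big[\tfrac12\sqrt\lambda,\;2\sqrt\lambda\Big],\tag{11}$$
since $S(0)$ and $S(1)$ have opposite signs.

Take $G_\alpha=2\sqrt{\lambda/s_n}\,|S-\mathbb E_{\mu_\alpha}S|$. Then $G_\alpha\le2$ and $\mathbb E_\mu G_\alpha^2\le6\lambda/s_n$. So Assumption 1 holds for every $\theta$ with $A=\max(1,6e^{16}\lambda)$. Theorem 1 and (1) give both upper bounds and the sufficiency of $k_n/n\to\infty$.

Conversely, suppose that $k_n\le\kappa n$ along a subsequence. Along it, $\mathcal E_n(k_n)\ge\mathcal E_n(\lfloor\kappa n\rfloor)$. For the value of $\lambda$ given by Theorem 4(a), the bound (1) then shows that $\mathcal E_n^G(k_n)\not\to0$. ∎

### D. Proof of Theorem 4

Parts (a) and (c) take $\theta=0$, so that $\mu$ is i.i.d. $\mathrm{Bernoulli}(q)$. Both use the following construction.

**Lemma 6.** *Let $\theta=0$, let $B_1,\dots,B_m$ be disjoint sets of indices, and put $K_i=\sum_{\alpha\in B_i}X_\alpha$. Draw $(K_i)$ from any law on its range that has the same moments of total degree at most $k$ as under $\mu$. Then draw $X$ from $\mu$ conditioned on $(K_i)$. The resulting law belongs to $\mathcal Q_k(\mu)$.*

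*Proof.* Given $K_i$, a product of $l$ distinct observations in $B_i$ has mean $\binom{K_i}l\big/\binom{|B_i|}l$. Thus $\mathbb E_\mu[\prod_{\alpha\in I}X_\alpha\mid(K_i)]$ is a polynomial of degree at most $|I|$ in $(K_i)$. The means of these products for $|I|\le k$ determine all marginals on $k$ coordinates. ∎

*1) Part (a).* We choose a law with small support and a prior adapted to that support.

Let $m=\lfloor n/2\rfloor$, $k=\lfloor\kappa n\rfloor$ and $0<\epsilon\le1$. For $i\le m$, let $B_i$ consist of the indices $\alpha$ having exactly one entry in $[m]$, that entry being $i$. Then $b:=|B_i|=p(n-m)^{p-1}\ge2^{2-p}s_n$. Put $g_i=b^{-1/2}\sum_{\alpha\in B_i}S(X_\alpha)$. For $\sigma=(z,1,\dots,1)$ with $z\in[-\epsilon,\epsilon]^m$,
$$L_n(\sigma,X)=L'(X)+\sum_{i\le m}\sqrt b\;a(z_i/\sqrt{s_n})\,g_i+\ell(z)+L''(z,X).$$
Here $L'$ collects the indices with no entry in $[m]$, $L''$ collects those with at least two, and $\ell$ is deterministic. By (11), the coefficient of $g_i$ can be given any value in $[-\beta,\beta]$, where $\beta=2^{-p/2}\epsilon\sqrt\lambda$.

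Let $\Lambda(g)=\sum_i\log\cosh g_i$. By Carathéodory's theorem, some law on the range of $g$ preserves the means of $\Lambda$ and of all polynomials of degree at most $k$, and has support $\mathcal S$ of size at most $\binom{m+k}k+1$. Let $Q$ be the corresponding law from Lemma 6. Since $k/m\le3\kappa$,
$$|\mathcal S|\le2e^{mh},\qquad h=(1+3\kappa)\log(1+3\kappa)-3\kappa\log(3\kappa).$$

Let $\Lambda_y$ be the affine function tangent to $\Lambda$ at $y$. Its slopes $\tanh y_i$ lie in $[-1,1]$. We can therefore choose one prior atom for each $y\in\mathcal S$, with suitable weights, so that the log-partition function without $L'$ and $L''$ is a constant plus
$$\Phi_0(g)=\log\sum_{y\in\mathcal S}e^{\beta\Lambda_y(g)}.$$

Under both $Q$ and $\mu$, the observations outside the blocks are i.i.d. and independent of $g$. So $L'$ contributes equally to the two free energies. Also $\mathbb Ee^{L''}=1$ and $\mathbb EL''\ge-\lambda\epsilon^4n$, because $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. By Jensen's inequality in each direction, restoring $L''$ changes either expected log-partition function by an amount in $[-\lambda\epsilon^4n,0]$.

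Under $Q$ we have $g\in\mathcal S$, so $\mathbb E_Q\Phi_0\ge\beta\,\mathbb E_Q\Lambda=\beta\,\mathbb E_\mu\Lambda$. To bound $\mathbb E_\mu\Phi_0$, note that $0\le\tanh'\le1$ implies
$$\Lambda(g)-\Lambda_y(g)\ge\tfrac12\sum_i(\tanh g_i-\tanh y_i)^2 .$$
Under $\mu$ the $g_i$ are i.i.d. and asymptotically standard normal, since $D_n\to\infty$. The normal law has no atoms. Hence there is $\xi>0$, depending only on $\max(h,1)$, such that for large $n$
$$\sup_{|v|\le1}\mathbb E_\mu e^{-\xi(\tanh g_1-v)^2/2}\le e^{-h-2}.$$
Jensen's inequality then gives
$$\exp\Big(-\xi\,\mathbb E_\mu\min_{y\in\mathcal S}(\Lambda-\Lambda_y)\Big)\le|\mathcal S|\,e^{-m(h+2)}\le e^{-m}.$$
Thus $\mathbb E_\mu\Phi_0\le\log|\mathcal S|+\beta\,\mathbb E_\mu\Lambda-\beta m/\xi$. Combining these bounds,
$$\liminf_n\big(F_n(Q)-F_n(\mu)\big)\ge\frac{2^{-p/2}\epsilon\sqrt\lambda}{2\xi}-\frac h2-\lambda\epsilon^4 .$$

Given $\kappa$, the right side is positive for $\epsilon=\lambda^{-1/4}$ and $\lambda$ large. Given $\lambda$, use the value of $\xi$ for $h\le1$, choose $\epsilon$ small, and then choose $\kappa$ small. This suffices because $h\to0$ as $\kappa\to0$.

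*2) Part (b).* We plant a second, stronger signal and cancel its low-order moments.

Each $\mu_\alpha$ has success probability in $[1/4,3/4]$. Let $\phi_\alpha$ be $X_\alpha$ standardized under $\mu_\alpha$, and let $\beta$ be a large constant. For large $n$, the functions
$$w_\sigma=\prod_\alpha\big(1+\beta\eta_\alpha(\sigma)\phi_\alpha\big),\qquad w=\mathbb E_\sigma w_\sigma$$
are probability densities with respect to $\mu$. Here and below, $\sigma$ and $\sigma'$ are independent and uniform on $\{\pm1\}^n$.

Norms are taken under $\mu$. We bound the sum over sets of $j$ indices by $1/j!$ times the sum over $j$-tuples. Using $p\ge4$ and Khintchine's inequality,
$$\|\Pi_jw\|_2^2\le\frac{(\beta^2n)^j}{j!}\,\mathbb E\Big(\frac{\langle\sigma,\sigma'\rangle}n\Big)^{pj}\le\Big(\frac{e\beta^2n}j\Big)^j\Big(\frac{4j}n\Big)^{2j}=\Big(\frac{16e\beta^2j}n\Big)^j .$$

Hypercontractivity [20, Theorem 10.21] gives $\|P\|_r\le(4r)^{l/2}\|P\|_2$ for $r\ge2$ and $P$ of degree at most $l$. With $r=4$ and Hölder's inequality, it implies $\|P\|_2\le16^l\|P\|_1$.

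Let $P$ have degree at most $k=\lfloor\kappa n\rfloor$. For $1\le j\le k$, put $r=2k/j$. Interpolation gives
$$\|P\|_{r/(r-1)}\le\|P\|_1^{1-2/r}\|P\|_2^{2/r}\le16^j\|P\|_1 .$$
If $\kappa\beta^2$ is small enough, it follows that
$$|\mathbb E_\mu[P\,\Pi_jw]|\le16^j\Big(\frac{8k}j\Big)^{j/2}\Big(\frac{16e\beta^2j}n\Big)^{j/2}\|P\|_1\le2^{-j}\|P\|_1 .$$
Summing over $j$ gives $|\mathbb E_\mu[P(w-1)]|\le\|P\|_1$. By the Hahn–Banach theorem there is a function $\zeta$ with $|\zeta|\le1$ and $\mathbb E_\mu[P\zeta]=\mathbb E_\mu[P(w-1)]$ for all such $P$. Therefore
$$Q=\tfrac12(w+1-\zeta)\,\mu\in\mathcal Q_k(\mu).$$

We use the notation of Section IV-A. Since $|\mathbb E_\mu L_n(\sigma,X)|\le(\sqrt{\lambda\lambda_*}+\lambda)n$, every atom of $\pi$ has mass at least $e^{-Cn}$. Hence $\Phi\ge H_\sigma-Cn$ for every $\sigma\in\{\pm1\}^n$. By (11), $\mathbb E_\mu[w_\sigma H_\sigma]\ge\beta\sqrt\lambda\,n/3$. By (5) under $\mu$ with $m=2n$, we have $\mathbb E_\mu|\Phi|\le Cn$. Thus
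$$\mathbb E_Q\Phi-\mathbb E_\mu\Phi\ge\tfrac12\mathbb E_\mu[w\Phi]-\mathbb E_\mu|\Phi|\ge\big(\beta\sqrt\lambda/6-C\big)n,$$
with $C$ independent of $\beta$ and $\theta$. Choose $\beta$ large and then $\kappa$ small.

*3) Part (c).* We perturb the law of $K=\sum_\alpha X_\alpha$ by a finite difference.

Put $v=Nq(1-q)\ge nD_n/2\ge64k$, $K_0=\lfloor Nq\rfloor$ and $h=\lfloor\sqrt{v/(64k)}\rfloor\ge1$. The signed measure
$$\Xi=4^{-k}\sum_{|i|\le k}(-1)^i\binom{2k}{k+i}\delta_{K_0+ih}$$
annihilates polynomials of degree less than $2k$. It is supported in $\{0,\dots,N\}$, because $1+kh\le v$. Its $i$th atom has absolute mass at most $e^{-i^2/k}$, by Hoeffding's inequality.

The point $x$ is a mode of $\mathrm{Binomial}(N,x/N)$, and relative entropy is at most the $\chi^2$-divergence. Hence
$$\mu(K=x)\ge(N+1)^{-1}e^{-(x-Nq)^2/v}.$$
At $x=K_0+ih$ this is at least $e^{-1-i^2/k}/(N+1)$. So adding $\Xi/(e(N+1))$ to the law of $K$ produces a probability measure. Lemma 6 turns it into some $Q\in\mathcal Q_k(\mu)$.

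Take a prior on the two points $0$ and $(1,\dots,1)$. With suitable weights, the log-partition function is a constant plus $\log(1+e^{\gamma(K-K_0)})$. By (11), $\gamma\ge\frac12\sqrt{\lambda n/v}$, and so $\gamma h\ge\sqrt{\lambda n/k}/32$.

Fourier inversion for the logistic density gives
$$\log(1+e^y)=\log2+\frac y2+\int_0^\infty\frac{1-\cos\omega y}{\omega\sinh\pi\omega}\,d\omega .$$
Also $\int\cos(\omega\gamma(x-K_0))\,\Xi(dx)=\sin^{2k}(\omega\gamma h/2)$. Therefore
$$e(N+1)\,n\,|F_n(Q)-F_n(\mu)|=\int_0^\infty\frac{\sin^{2k}(\omega\gamma h/2)}{\omega\sinh\pi\omega}\,d\omega\ge\frac{3}{2\pi\sqrt k}\,e^{-\pi^2/(\gamma h)}.$$
In the last step we kept only the range $\omega\gamma h\in[\pi-k^{-1/2},\pi]$, where the numerator is at least $3/4$. Since $k\le N=n^p$, the claim follows. ∎

## V. Conclusion and Future Work

The independence needed for free energy universality is set by the number of parameters. For the hypergraph model, $k$-wise independence gives the Gaussian free energy at all signal-to-noise ratios exactly when $k/n\to\infty$. For $n\log^2n\le k\le nD_n/128$, the worst-case effect of dependence is $\exp(-\Theta(\sqrt{k/n}))$.

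Two questions remain open. First, for fixed $\lambda$ and $k=\kappa n$ with $\kappa$ a large constant, the limiting error is $O(e^{-c\sqrt\kappa})$, and we do not know whether it is zero. Second, our counterexamples for $p=2,3$ use specially chosen priors. It would be interesting to know whether the low-temperature Sherrington–Kirkpatrick model itself needs independence of order $n$.
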